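# A Hautus Test and Optimal Observer Rates for Switched DAEs under Nonsingular Dwell-Time Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize detectability of switched linear differential-algebraic equations (DAEs) with finitely many regular modes. The order of the modes is constrained by a graph, and their durations range over compact intervals of positive numbers. The switching signal is measured and *nonsingular*: its switching times cause no accidental rank drop in an observability matrix. For each mode sequence, almost all switching times have this property.

We define an exponent from the unobservable Floquet multipliers of periodic mode sequences, and prove that it is the exact worst-case growth rate of zero-output solutions over all nonsingular signals. For this class of signals, its negativity is equivalent to detectability, to uniform interval-detectability, and to the existence of an observer. When the durations carry random jitter of bounded density, the exponent is also the limiting rate of noise-robust state estimation, in any prescribed moment. Examples show that neither nonsingularity nor the dwell time can be dropped. For switched ODEs no dwell time is needed, and the test reduces to stability of finitely many reduced switched systems.

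## 1. Introduction

A linear time-invariant system admits an observer exactly when its unobservable eigenvalues are stable. These eigenvalues are found by a rank test (Hautus, 1969), and they determine how fast an estimation error can be made to decay. This article establishes a counterpart of these facts for switched DAEs, whose solutions may jump and contain Dirac impulses at the switching times.

Tanwani and Trenn (2019) constructed an observer for a switched DAE with a given switching signal. Their hypothesis, *uniform interval-detectability*, asks that zero-output solutions contract by a fixed factor on each interval of a partition of the time axis. Individual modes need not be detectable. The hypothesis is sufficient but, for a single signal, not necessary, and it refers to the entire infinite signal. One would like to read off from the system matrices whether an observer exists, and which rate it can achieve.

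The difficulty is that the zero-output constraint couples the state to the switching signal. De Santis et al. (2009) reduce detectability to stability of a system with guards, for which they give sufficient conditions. Geometric conditions for switched DAEs appear in Tanwani and Trenn (2015). For observability, conditions that do not involve the switching times were developed by Sun et al. (2002), Tanwani and Trenn (2012) and Tanwani et al. (2013). The last of these works also treats exceptional switching times. The invariant subspaces used below come from this line of research.

In discrete time, pathwise observability is decidable (Babaali and Egerstedt, 2003), and detectability is characterized by an infinite hierarchy of matrix inequalities (Lee and Khargonekar, 2009). For a fixed plant with data losses, Jungers et al. (2018) show that loss of observability has a periodic witness, and they decide detectability. For systems without outputs, the worst growth rate is determined by periodic products. This is the theorem of Berger and Wang (1992), extended to graph constraints by Kozyakin (2014).

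To our knowledge, no spectral test of detectability has been available for switched DAEs whose durations vary in a continuum. The following example shows that the obvious candidate, a test over periodic signals, is false.

**Example 1.** Consider four modes in $\mathbb R^3$, each active for a duration in $[1,3]$. In all of them $\dot x_1=0$, and

$$
\begin{array}{c|c|c|c}
\text{mode }1&\text{mode }2&\text{mode }3&\text{mode }4\\ \hline
\dot x_2=0&\dot x_2=0&\dot x_2+\dot x_3=0&\dot x_2-\tfrac13\dot x_3=0\\
\dot x_3=x_1&\dot x_3=0&0=x_3&0=x_3\\
y=0&y=x_2-x_3&y=0&y=0
\end{array}
$$

The modes occur in rounds $1,2,3$ or $1,2,4$. Every round ends with $x_3=0$. If a round starts with $x_3=0$ and mode 1 lasts for the time $\tau$, then zero output means $x_2=\tau x_1$. The final jump multiplies $x_2$ by $2$ or by $2/3$.

If $x_1=0$, a zero-output solution therefore vanishes after finitely many switches. If $x_1\ne0$, successive durations of mode 1 have ratio $2$ or $2/3$. No nonempty product of these numbers equals one, so under a periodic mode sequence the durations would leave $[1,3]$. Hence, for every periodic mode sequence and all durations, every zero-output solution vanishes in finite time.

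Now start from $x=(1,1,0)^\top$ with $\tau=1$. Choose mode 3 when $\tau\le3/2$ and mode 4 otherwise, and update $\tau$ by the corresponding factor. Then $\tau$ stays in $[1,3]$, the output is zero, and $x_1\equiv1$. The system is not detectable for this signal.

The offending switching times satisfy exact equations. Our main result is that, under a dwell time, such coincidences are the only obstruction. Once they are excluded, periodic mode sequences determine the exact worst-case growth rate of zero-output solutions, and the hypothesis of Tanwani and Trenn becomes necessary as well as sufficient for the whole class of signals (Theorem 9). Up to a prescribed loss in the rate, it suffices to test periods below a bound that depends only on the dimension, the number of modes and a norm bound (Theorem 8). Moreover, arbitrarily small random jitter removes the obstruction even for noisy measurements, with a noise gain polynomial in the inverse of the jitter (Theorem 12).

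Section 2 fixes the system class and Section 3 the detectability notions. The test is proved in Section 4. Section 5 treats the observer, Section 6 the computation of the exponent, and Section 7 two further examples.

## 2. Preliminaries

### 2.1. Switched DAEs

We study

$$
E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u, \tag{1}
$$

with state dimension $n$ and modes $a\in\{1,\dots,m\}$. A switching signal is a sequence of modes $a_k$ and durations $\tau_k$. We put $t_0=0$, $t_{k+1}=t_k+\tau_k$, and $\sigma=a_k$ on $[t_k,t_{k+1})$.

**Assumption 1.** Each pair $(E_a,A_a)$ is regular. The mode sequence is a path in a given directed graph in which every mode has a successor. The durations satisfy $\tau_k\in I_{a_k}$, where the $I_a\subseteq[\tau_{\min},\tau_{\max}]$ are compact intervals, possibly single points, and $\tau_{\min}>0$.

This assumption is in force unless stated otherwise. Self-loops are allowed. In particular, the complete graph with self-loops and $I_a=[\tau_D,2\tau_D]$ produces all signals with dwell time $\tau_D$, a long stay being written as repetitions of one mode.

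### 2.2. Solutions

Solutions are piecewise-smooth distributions (Trenn, 2009). A *zero-output solution* has $u=0$ and $y=0$, including the impulsive part of $y$. We need two facts, with the matrices defined in Appendix A. For $u=0$,

$$
x(t^+)=F_{a_k}(t-t_k)\,x(t_k^-)\quad (t_k\le t<t_{k+1}),\qquad F_a(t):=e^{A_a^{\rm diff}t}\Pi_a. \tag{2}
$$

Furthermore, the output vanishes on $[t_k,t_{k+1})$ if and only if $x(t_k^-)\in\mathcal W_{a_k}$, where the subspace $\mathcal W_a$ depends only on the mode. Let $H_a$ have orthonormal rows and kernel $\mathcal W_a$.

A *word* $w=a_0\cdots a_{k-1}$ is a finite path in the graph, of length $|w|=k$. A *factor* is a nonempty block of consecutive letters. A nonempty word $c$ is a *cycle* if $cc$ is a word; it need not be a simple cycle. For $\tau\in I_w:=I_{a_0}\times\dots\times I_{a_{k-1}}$, let

$$
T(\tau):=\tau_0+\dots+\tau_{k-1},\qquad \Phi(w,\tau):=F_{a_{k-1}}(\tau_{k-1})\cdots F_{a_0}(\tau_0).
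$$

The observability matrix $O(w,\tau)$ has the block rows

$$
H_{a_j}F_{a_{j-1}}(\tau_{j-1})\cdots F_{a_0}(\tau_0),\qquad 0\le j<k.
$$

Its kernel $\mathcal N(w,\tau)$ consists of the initial states with zero output along $(w,\tau)$. For the empty word, $\Phi=I$ and $\mathcal N=\mathbb R^n$.

Norms are Euclidean and $\rho$ denotes the spectral radius. A map restricted to $\{0\}$ has norm and spectral radius zero.

## 3. Detectability Notions

The first two notions below are those of Tanwani and Trenn (2019).

**Definition 2.** Fix a switching signal.

- System (1) is *detectable* if there is $\beta\in\mathcal{KL}$ with $|x(t^+)|\le\beta(|x(0^-)|,t)$ for all zero-output solutions.
- It is *uniformly interval-detectable* if there are $\alpha\in(0,1)$, $M\ge1$ and a partition of $[0,\infty)$ into intervals $[t_p,t_q)$ with the following property. On each of them, all local zero-output solutions satisfy $|x(t^+)|\le\beta_p(|x(t_p^-)|,t-t_p)$, where $\beta_p\in\mathcal{KL}$, $\beta_p(r,0)\le Mr$ and $\beta_p(r,t_q-t_p)\le\alpha r$.
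- An *observer* is a map $(u,y)\mapsto\widehat x$ with $\widehat x(t^+)-x(t^+)\to0$ for every solution.

**Definition 3.** A pair $(w,\tau)$ is *nonsingular* if $O(w,\tau)$ has the largest possible rank,

$$
r_w:=\max_{\tau'\in I_w}\operatorname{rank}O(w,\tau').
$$

A switching signal is nonsingular if each of its finite segments of consecutive modes and durations is nonsingular.

Let $\mu_a$ be the uniform probability measure on $I_a$, and let $\mu_w$ be the product measure on $I_w$.

**Lemma 4.** For each word $w$, the nonsingular $\tau$ form a relatively open, dense subset of $I_w$ of full measure. Consequently, for each mode sequence, almost every sequence of durations gives a nonsingular signal.

**Proof.** Let $f_w(\tau)$ be the sum of the squared minors of order $r_w$ of $O(w,\tau)$, with $f_w=1$ if $r_w=0$. The singular durations are the zeros of $f_w$. This function is analytic and does not vanish identically on the box $I_w$. A signal has only countably many finite segments, which gives the last claim. ∎

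The test is built on the states that are invisible whatever the durations are:

$$
\mathcal V(w):=\bigcap_{\tau\in I_w}\mathcal N(w,\tau).
$$

Since $I_{vw}=I_v\times I_w$, we have

$$
\mathcal V(vw)=\{x\in\mathcal V(v):\ \Phi(v,\tau)x\in\mathcal V(w)\text{ for all }\tau\in I_v\}. \tag{3}
$$

Write $\langle\mathcal V\mid A\rangle$ for the largest $A$-invariant subspace of $\mathcal V$. If $I_a$ has positive length, then (3) and analyticity give

$$
\mathcal V(aw)=\mathcal W_a\cap\Pi_a^{-1}\langle\mathcal V(w)\mid A_a^{\rm diff}\rangle, \tag{4}
$$

where $\Pi_a^{-1}$ denotes the preimage.

For a cycle $c$, the subspaces $\mathcal V(c^j)$ decrease, and each determines the next by (3). They are therefore constant for $j\ge n$. By (3) again, their limit

$$
\mathcal U(c):=\mathcal V(c^n)
$$

is invariant under every $\Phi(c,\tau)$. Let $O_c$ be a real matrix with kernel $\mathcal U(c)$.

**Definition 5.** A cycle $c$ *passes the Hautus test at level* $\lambda\in\mathbb R$ if

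$$
\operatorname{rank}\begin{bmatrix}\zeta I-\Phi(c,\tau)\\ O_c\end{bmatrix}=n
\quad\text{for all }\tau\in I_c\text{ and }\zeta\in\mathbb C\text{ with }|\zeta|>e^{\lambda T(\tau)}.
$$

The *Hautus exponent* is the infimum of the levels at which all cycles pass. Equivalently,

$$
\boxed{\ \lambda_H=\sup_{c}\ \sup_{\tau\in I_c}\ \frac{\log\rho\big(\Phi(c,\tau)|_{\mathcal U(c)}\big)}{T(\tau)}\ \in[-\infty,\infty).\ } \tag{5}
$$

For a single ODE mode, $\lambda_H$ is the largest real part of an unobservable eigenvalue.

## 4. The Hautus test

The argument has three steps.

1. Under a nonsingular signal, a zero-output solution splits into boundedly many pieces, each invisible for all durations.
2. Such pieces cannot grow at a higher exponential rate than the cycles allow.
3. The rate $\lambda_H$ is attained by a nonsingular signal.

### 4.1. Removing the switching times

**Lemma 6.** Suppose that $(w,\tau)$ and all its prefixes are nonsingular. One can delete at most $n$ letters from $w$, leaving at most $n+1$ factors, with the following property. For every initial state in $\mathcal N(w,\tau)$, the state at the beginning of each remaining factor $v$ lies in $\mathcal V(v)$.

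**Proof.** Let $d_j$ be the dimension of $\mathcal N$ for the prefix of length $j$. Then $n=d_0\ge d_1\ge\cdots$. Delete the letters $a_j$ with $d_{j+1}<d_j$.

Let $v$ be a maximal remaining factor, and let $(w',\tau')$ be the whole prefix preceding it. For every $\tau''\in I_v$,

$$
\mathcal N(w'v,(\tau',\tau''))\subseteq\mathcal N(w',\tau').
$$

For the actual durations of $v$, the two sides have equal dimension. By nonsingularity, no other choice of $\tau''$ makes the dimension of the left side smaller. Equality therefore holds for all $\tau''\in I_v$, which means that

$$
\Phi(w',\tau')\mathcal N(w',\tau')\subseteq\mathcal V(v).
$$

Since $\mathcal N(w,\tau)\subseteq\mathcal N(w',\tau')$, the claim follows. ∎

### 4.2. From cycles to arbitrary words

Fix $\lambda\in\mathbb R$ and choose $K\ge e$ such that

$$
e^{-\lambda t}\|F_a(t)\|\le K\qquad\text{for all modes }a\text{ and }t\in I_a. \tag{6}
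$$

Define

$$
\Psi(w,\tau):=e^{-\lambda T(\tau)}\Phi(w,\tau),\qquad
\gamma_\lambda(w):=\max_{\tau\in I_w}\big\|\Psi(w,\tau)|_{\mathcal V(w)}\big\|.
$$

By (3) and (6),

$$
\gamma_\lambda(vw)\le\gamma_\lambda(v)\gamma_\lambda(w),\qquad \gamma_\lambda(w)\le K^{|w|}. \tag{7}
$$

The Berger–Wang theorem does not apply directly, because repeating a segment of a zero-output solution will generally produce an output. We find repeatable segments by induction on the dimension of $\mathcal V$, and estimate them with an inequality of Bochi (2003). The use of a stabilized dimension to find a repeatable factor is familiar from pumping lemmas for matrix products (Jacob, 1980). Here the factors must also occupy a definite fraction of the word.

**Proposition 7.** For all $n$, $m$, $K\ge e$ and $\varepsilon\in(0,1]$ there is an integer $P=P(n,m,K,\varepsilon)$ with the following property. If (6) holds and all cycles of length at most $P$ pass the Hautus test at level $\lambda$, then

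$$
\gamma_\lambda(w)\le K^Pe^{\varepsilon|w|}\qquad\text{for every word }w.
$$

**Proof.** Write $\gamma=\gamma_\lambda$, $\kappa=\log K\ge1$ and $\eta=\varepsilon/(n+1)$. Let $\Gamma_n$ and $j_n$ be the constants of Lemma 14 in Appendix B.

Set $\ell_{n+1}=1$. For $d=n,\dots,0$, given $\ell=\ell_{d+1}$, put

$$
D=(n+1)m^\ell\Big\lceil\frac\kappa\eta\Big\rceil,\qquad
Q=D\Big\lceil\frac{2((n+1)\kappa+\log\Gamma_n)}{\eta}\Big\rceil,\qquad
\ell_d=Q^{\lceil2D\kappa/\eta\rceil}\,\ell .
$$

Finally, let $P=j_n\ell_0$.

Let $\mathcal L_d$ be the set of words all of whose factors $v$ satisfy $\dim\mathcal V(v)\ge d$. Let $g_d(k)$ be the maximum of $\gamma$ over the words of length $k$ in $\mathcal L_d$, or zero if there are none. We prove by downward induction that

$$
g_d(\ell_d)\le e^{(n+1-d)\eta\ell_d}. \tag{8}
$$

Since $\mathcal L_0$ contains all words, the case $d=0$ and (7) give the proposition. The case $d=n+1$ holds because $g_{n+1}(1)=0$.

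Assume (8) for $d+1$. Let $\ell,D,Q$ be as above, and put $\psi=(n+1-d)\eta\in[\eta,1]$.

*Claim.* Let $b$ be a positive multiple of $\ell$ with $L:=Qb\le\ell_d$. If $g_d(b)\le e^{\varphi b}$ for some $\varphi\ge\psi$, then

$$
g_d(L)\le e^{\varphi'L},\qquad \varphi':=\max\Big\{\psi,\ \varphi-\frac{\eta}{2D}\Big\}.
$$

Starting from $b=\ell$ and $\varphi=\kappa$, and applying the claim $\lceil2D\kappa/\eta\rceil$ times, yields (8).

To prove the claim, note first that $\mathcal L_d$ is closed under taking factors. Hence (7) gives

$$
\gamma(v)\le K^be^{\varphi|v|}\qquad(v\in\mathcal L_d). \tag{9}
$$

Take $w\in\mathcal L_d$ of length $L$ and cut it into $L/\ell$ blocks of length $\ell$. Call a block *marked* if it is not in $\mathcal L_{d+1}$.

*Case 1: the fraction of marked blocks is at most $\eta/\kappa$.* The induction hypothesis applies to the other blocks, so

$$
\gamma(w)\le e^{(\psi-\eta)L}K^{\eta L/\kappa}=e^{\psi L}.
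$$

*Case 2: the fraction is larger.* There are at most $m^\ell$ different blocks. Some marked block therefore occurs at least $(n+1)L/(D\ell)$ times, where $L/(D\ell)$ is a positive integer. Select $n+1$ of its occurrences whose starting positions are at least $L/D\ge\ell$ letters apart.

This block has a factor $v$ with $\dim\mathcal V(v)=d$. Cutting $w$ at the corresponding occurrences of $v$ gives

$$
w=w'c_1\cdots c_nw'',\qquad |c_i|\ge L/D,
$$

where each of $c_1,\dots,c_n,w''$ begins with $v$.

Put $\mathcal X=\mathcal V(v)$. The word $c_iv$ begins with $v$, so $\mathcal V(c_iv)\subseteq\mathcal X$. It is a factor of $w$, so $\dim\mathcal V(c_iv)\ge d$. Thus $\mathcal V(c_iv)=\mathcal X$, and (3) shows that

$$
\mathcal X\subseteq\mathcal V(c_i),\qquad \Phi(c_i,\tau)\mathcal X\subseteq\mathcal X\quad\text{for all }\tau\in I_{c_i}.
$$

Every concatenation $c$ of the words $c_i$, in any order and with repetitions, is therefore a cycle with $\mathcal X\subseteq\mathcal U(c)$.

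Fix durations for $w$, and let $\tau^i$ be those belonging to $c_i$. With $P_{\mathcal X}$ the orthogonal projector onto $\mathcal X$, define

$$
R_i:=e^{-\varphi|c_i|}\Psi(c_i,\tau^i)P_{\mathcal X}.
$$

By (9), $\|R_i\|\le K^b$. A product of $j\le j_n$ of these matrices corresponds to a cycle $c$ with $jL/D\le|c|\le P$. This cycle passes the test, so the product has spectral radius at most $e^{-\varphi|c|}\le e^{-j\eta L/D}$. Lemma 14 gives

$$
\|R_n\cdots R_1\|\le\Gamma_nK^{(n-1)b}e^{-\eta L/D}.
$$

A state starting in $\mathcal V(w)$ lies in $\mathcal X$ after $w'$, and in $\mathcal V(w'')$ after $c_n$. Applying (9) to $w'$ and $w''$, we obtain

$$
\gamma(w)\le\Gamma_nK^{(n+1)b}e^{\varphi L-\eta L/D}\le e^{(\varphi-\eta/(2D))L}.
$$

The last inequality follows from the choice of $Q$. This proves the claim. ∎

**Theorem 8 (Test with bounded period).** Under Assumption 1, let $\lambda$ and $K$ satisfy (6), let $\varepsilon\in(0,1]$, and let $P=P(n,m,K,\varepsilon)$. If all cycles of length at most $P$ pass the Hautus test at level $\lambda$, then every nonsingular pair $(w,\tau)$ satisfies

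$$
\big\|\Phi(w,\tau)|_{\mathcal N(w,\tau)}\big\|\le K^{(n+1)(P+1)}e^{\lambda T(\tau)+\varepsilon|w|}.
$$

**Proof.** Suppose first that all prefixes are nonsingular. Split $w$ as in Lemma 6. Use Proposition 7 on the at most $n+1$ factors and (6) on the at most $n$ deleted letters. This gives the bound.

By Lemma 4, the durations with nonsingular prefixes are dense in $I_w$. On the relatively open set where $O=O(w,\tau)$ has rank $r_w$, the projector $I-O^\dagger O$ onto $\mathcal N(w,\tau)$ is continuous. Here $\dagger$ denotes the Moore–Penrose inverse. The bound therefore extends to this whole set. ∎

Given $\lambda>\lambda_H$, apply the theorem at a level $\lambda_0\in(\lambda_H,\lambda)$ with $\varepsilon\le(\lambda-\lambda_0)\tau_{\min}$. This gives a constant $M_\lambda$ such that

$$
\big\|\Phi(w,\tau)|_{\mathcal N(w,\tau)}\big\|\le M_\lambda e^{\lambda T(\tau)}\qquad\text{for all nonsingular }(w,\tau). \tag{10}
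$$

We also record that

$$
\lambda_H<\lambda\quad\Longleftrightarrow\quad\max_{|w|=k}\gamma_\lambda(w)<1\ \text{ for some }k\ge1. \tag{11}
$$

The forward implication follows from Proposition 7 at level $\lambda_0$, with $\varepsilon<(\lambda-\lambda_0)\tau_{\min}$. Conversely, the right side and (7) give $\gamma_\lambda(w)\le M\theta^{|w|}$ for some $M$ and $\theta\in(0,1)$. Applied to the powers of a cycle, this yields

$$
\rho\big(\Psi(c,\tau)|_{\mathcal U(c)}\big)\le\theta^{|c|}\le\theta^{T(\tau)/\tau_{\max}},
$$

so $\lambda_H\le\lambda+(\log\theta)/\tau_{\max}<\lambda$.

### 4.3. Characterization of detectability

**Theorem 9.** Consider (1) under Assumption 1.

**(a)** For every $\lambda>\lambda_H$ there is $M\ge1$ such that, for every nonsingular signal and all $p<q$, every zero-output solution on $[t_p,t_q)$ satisfies

$$
|x(t^+)|\le Me^{\lambda(t-t_p)}|x(t_p^-)|,\qquad t\in[t_p,t_q). \tag{12}
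$$

**(b)** If $\lambda_H>-\infty$, then some nonsingular signal has a zero-output solution with

$$
\limsup_{t\to\infty}e^{-\lambda_Ht}|x(t^+)|>0.
$$

**(c)** The following statements are equivalent:

1. $\lambda_H<0$.
2. The system is uniformly interval-detectable for every nonsingular signal.
3. The system is detectable for every nonsingular signal.
4. The system admits an observer for every nonsingular signal.

**Proof.** Part (a) follows from (10) and (2).

For (b), take $\lambda=\lambda_H$ in the notation of Section 4.2. By (11),

$$
\max_{|w|=k}\gamma_\lambda(w)\ge1\qquad\text{for all }k. \tag{13}
$$

Consider the nonempty compact set of triples $(w,\tau,x_0)$ with $|w|=k$, $\tau\in I_w$, $x_0\in\mathcal V(w)$ and $|x_0|=1$. Put $x_{j+1}=e^{-\lambda\tau_j}F_{a_j}(\tau_j)x_j$, and let $\theta_k$ be the maximum of $\min_{1\le j\le k}|x_j|$ over this set.

Suppose that $\theta_k<1$, and follow a state in $\mathcal V(w)$ along a longer word $w$. By (3), as long as $k$ letters remain, the state shrinks by the factor $\theta_k$ within at most $k$ steps. Hence $\gamma_\lambda(w)\le K^k\theta_k^{|w|/k-1}$, which contradicts (13). Thus $\theta_k\ge1$ for every $k$.

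Take a maximizing triple for each $k$ and pass to a diagonal subsequence. We obtain an infinite switching signal and a unit vector $x_0$ such that

$$
x_0\in\mathcal V(a_0\cdots a_{j-1})\quad\text{and}\quad|x_j|\ge1\qquad\text{for all }j.
$$

This signal may be singular. However, the output from $x_0$ stays zero under any change of the durations within their intervals. Lemma 15 in Appendix B supplies nonsingular durations for which the upper limit remains positive.

For (c), assume statement 1 and choose $\lambda\in(\lambda_H,0)$. Partition the time axis into groups of $L$ modes, where $Me^{\lambda L\tau_{\min}}\le1/2$. Then (12) gives statement 2 with $\beta_p(r,t)=Me^{\lambda t}r$. Statement 2 implies statement 3 by Tanwani and Trenn (2019, Section 3), and statement 3 implies statement 1 by (b).

Statement 1 implies statement 4 by Theorem 12(a) below, whose proof uses only (10). Finally, an observer returns the same estimate for a zero-output solution as for the zero solution. Statement 4 therefore forces all zero-output solutions to converge to zero, and (b) gives statement 1. ∎

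**Remark 10.** Statements 2–4 concern every nonsingular signal, which is stronger than almost sure convergence under one probability law. Statement 1 requires a margin that is uniform over the cycles. Already for stability under arbitrary switching, decay along each periodic signal separately does not suffice (Morris, 2025).

In Example 1 we have $\lambda_H=-\infty$, so (12) holds there at every rate for nonsingular signals. That example shows that nonsingularity cannot be omitted from Theorem 9.

### 4.4. Switched ODEs without dwell time

Without jumps, finitely many subspaces suffice. Let $E_a=I$ for all $a$. For a nonempty set $S$ of modes, let $\mathcal U_S$ be the largest subspace of $\bigcap_{a\in S}\ker C_a$ that is invariant under all $A_a$, $a\in S$. Consider the reduced system

$$
\dot x=A_\sigma x,\qquad x\in\mathcal U_S,\quad\sigma(t)\in S. \tag{14}
$$

Let $\Lambda_S$ be the infimum of the $\lambda$ for which, with some $M$, its solutions satisfy $|x(t)|\le Me^{\lambda t}|x(0)|$ under arbitrary switching.

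**Theorem 11.** Let $E_a=I$ for all $a$. Allow all mode sequences and all positive durations with $t_k\to\infty$, and define nonsingularity with $I_a=(0,\infty)$. Then for every $\lambda>\max_S\Lambda_S$, estimate (12) holds uniformly over the nonsingular signals. The system is detectable for every nonsingular signal if and only if each system (14) is uniformly exponentially stable.

**Proof.** The proof of Lemma 6 does not use compactness of the intervals. The state before a deleted letter $a$ lies in $\mathcal W_a=\mathcal V(a)$. A zero-output solution thus consists of at most $2n+1$ pieces, each starting in $\mathcal V(w)$ for its word $w=a_0\cdots a_{k-1}$.

On such a piece, the subspaces $\mathcal V_j=\mathcal V(a_j\cdots a_{k-1})$ satisfy, by (4),

$$
\mathcal V_j=\langle\ker C_{a_j}\cap\mathcal V_{j+1}\mid A_{a_j}\rangle\subseteq\mathcal V_{j+1}.
$$

They are therefore constant on each of at most $n+1$ stretches. If $S$ is the set of modes used on a stretch, the common subspace lies in $\mathcal U_S$ and contains the state. The solution is thus a concatenation of at most $(2n+1)(n+1)$ solutions of systems (14). This proves (12) and sufficiency.

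Suppose that some system (14) is not uniformly exponentially stable. For finitely many linear modes, convergence of all solutions under all piecewise constant signals implies uniform exponential stability (Sun and Ge, 2011). Hence some solution of (14) does not converge to zero.

By repeating modes, we may assume that its durations satisfy $\tau_k\le1$. Then $\limsup_k|x(t_k)|>0$. Apply Lemma 15 with the intervals $[\tau_k/2,\tau_k]$. By analyticity, maximal ranks over these intervals equal those over $(0,\infty)$. The resulting signal is therefore nonsingular, its switching times tend to infinity, and it has a zero-output solution that does not converge to zero. ∎

## 5. Observer design and estimation errors

Near singular switching times, the matrix $O(w,\tau)$ is badly conditioned. It therefore remains to show that the rates of Theorem 9 survive measurement errors.

We use the architecture of Tanwani and Trenn (2019): a copy of (1) with state $\widehat x$, corrected at isolated times. Let $e=\widehat x-x$, and let $e_k$ be its value at $t_k^-$ after any correction made there. The vector $z_k=H_{a_k}e_k$ is a linear function of the smooth and impulsive parts of $\widehat y-y$ on $[t_k,t_{k+1})$; see their Appendix B. Let $\widehat z_k$ be the available estimate of it.

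Our modification is to skip badly conditioned corrections. Let $s(w,\tau)$ be the $r_w$-th largest singular value of $O(w,\tau)$, with $s=\infty$ if $r_w=0$. Fix a block length $L$ and a threshold $\delta\ge0$. At the end of each block $(w,\tau)$ of $L$ modes, stack its estimates $\widehat z_k$ into $\widehat{\mathbf z}$ and subtract from $\widehat x$ the vector

$$
\boxed{\ \xi=\begin{cases}\Phi(w,\tau)\,O(w,\tau)^\dagger\,\widehat{\mathbf z},& s(w,\tau)>\delta,\\ 0,&\text{otherwise.}\end{cases}\ } \tag{15}
$$

No knowledge of future switching is used. For $\delta>0$ the gain is bounded.

**Assumption 2 (Jitter).** The switching signal is random. With $\mathcal F_k$ generated by $a_0,\tau_0,\dots,a_{k-1},\tau_{k-1},a_k$, there is $J\ge1$ such that

$$
\mathbb P(\tau_k\in B\mid\mathcal F_k)\le J\mu_{a_k}(B)\qquad\text{for all }k\text{ and all Borel sets }B.
$$

For instance, an adversary may choose each mode and each nominal duration using the entire past. The actual duration is then drawn uniformly from a window of width $h$ that contains the nominal value and lies in $I_{a_k}$. In this case $J$ is of order $1/h$. The observer measures the actual switching times.

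**Assumption 3 (Errors).** For some $\varepsilon_z\in[0,1]$ and $\nu\ge0$, and for all $k$ and $t\in[t_k,t_{k+1})$,

$$
|\widehat z_k-z_k|\le\varepsilon_z|z_k|+\nu,\qquad |e(t^+)-F_{a_k}(t-t_k)e_k|\le\nu .
$$

The second inequality allows for disturbances in the plant.

**Theorem 12.** Consider (1) under Assumption 1.

**(a)** For every $\lambda>\lambda_H$ there are $L$ and $M$ such that the observer (15), with $\delta=0$ and exact data, satisfies $|e(t^+)|\le Me^{\lambda t}|e_0|$ for every nonsingular signal.

**(b)** Let $\lambda_H<\lambda<0$ and $1\le r<\infty$. There are positive constants $L,N,M_0,M$, independent of $J$, with the following property. Under Assumptions 2 and 3, with $\delta=J^{-N}/M_0$ and $\varepsilon_z\le J^{-N}/M$, every deterministic initial error satisfies

$$
\big(\mathbb E|e(t^+)|^r\big)^{1/r}\le Me^{\lambda t}|e_0|+MJ^N\nu,\qquad t\ge0. \tag{16}
$$

**(c)** For every $\lambda<\lambda_H$ there is a random signal satisfying Assumption 2 for which no estimator achieves $\mathbb E|e(t^+)|=O(e^{\lambda t})$ for all initial states, even with exact data.

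**Proof.** *The error over one block.* Choose $\lambda'\in(\lambda_H,\lambda)$ and $L$ with

$$
M_{\lambda'}e^{-(\lambda-\lambda')L\tau_{\min}}\le1/8.
$$

Write $T_i=t_{iL}$ and $\bar e_i=e_{iL}$. An accepted block is nonsingular, and with exact data it gives $\bar e_{i+1}=\Phi(I-O^\dagger O)\bar e_i$. By (10),

$$
\|\Phi(I-O^\dagger O)\|\le\tfrac18e^{\lambda(T_{i+1}-T_i)}.
$$

For $\delta=0$, all blocks of a nonsingular signal are accepted. Growth within a block is uniformly bounded, so (a) follows.

For (b), let $0<\delta\le1$. The constants $M_1,M_2,\dots$ below are independent of $J$, $\delta$, $\varepsilon_z$ and $\nu$. Before the correction, the error differs from $\Phi\bar e_i$ by at most $M_1\nu$. Also,

$$
|\widehat{\mathbf z}-O\bar e_i|\le M_1(\varepsilon_z|\bar e_i|+\nu).
$$

On accepted blocks $\|O^\dagger\|\le1/\delta$. Thus, if $\varepsilon_z\le\delta/M_2$ with $M_2$ large enough,

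$$
|\bar e_{i+1}|\le\theta_i\,e^{\lambda(T_{i+1}-T_i)}|\bar e_i|+M_2\nu/\delta, \tag{17}
$$

where $\theta_i=1/4$ for an accepted block and $\theta_i=M_2$ for a rejected one.

*Rejections are rare.* The function $f_w$ from Lemma 4 is the product of the squares of the $r_w$ largest singular values of $O(w,\tau)$. Hence $f_w\le M_3s^2$ for all words of length $L$.

A nonzero real-analytic function is locally, after a linear change of variables, a nonvanishing function times a monic polynomial in one variable (Weierstrass preparation). For a monic polynomial of degree $d\ge1$, the real points where its modulus is at most $t$ have measure at most $2d\,t^{1/d}$. Fubini's theorem and compactness therefore give $\alpha>0$ with

$$
\sum_{|w|=L}\mu_w\{\tau:\ s(w,\tau)\le\delta\}\le M_4\delta^\alpha .
$$

Apply Assumption 2 successively to the $L$ durations of a block, separately for each possible word. Given $\mathcal F_{iL}$, block $i$ is then rejected with probability at most $M_4J^L\delta^\alpha$. Take $N=L/\alpha$ and $\delta=J^{-N}/M_0$. For $M_0$ large enough,

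$$
\mathbb E[\theta_i^r\mid\mathcal F_{iL}]\le4^{-r}+M_2^rM_4M_0^{-\alpha}\le2^{-r}.
$$

*Summing over the blocks.* Let $Y_j=\sup_{i\ge j}\theta_j\cdots\theta_{i-1}$, where an empty product equals one. Then

$$
\mathbb E[Y_j^r\mid\mathcal F_{jL}]\le\sum_{l\ge0}2^{-rl}\le2.
$$

Fix $t$ and put $b_j=e^{\lambda(t-T_j)}\mathbf 1_{\{T_j\le t\}}$. This weight is $\mathcal F_{jL}$-measurable, and

$$
\sum_jb_j\le b:=(1-e^{\lambda L\tau_{\min}})^{-1}.
$$

Iterating (17) and bounding the growth within the current block gives

$$
|e(t^+)|\le M_5\Big(e^{\lambda t}Y_0|e_0|+\frac\nu\delta\sum_{j\ge0}b_jY_j\Big).
$$

By Hölder's inequality,

$$
\mathbb E\Big(\sum_jb_jY_j\Big)^r\le b^{r-1}\,\mathbb E\sum_jb_jY_j^r\le2b^r.
$$

This proves (16).

*Optimality.* Let $\lambda<\lambda'<\lambda_H$. Choose a cycle $c$ and $\tau^*\in I_c$ with

$$
\rho\big(\Phi(c,\tau^*)|_{\mathcal U(c)}\big)>e^{\lambda'T^*},\qquad T^*:=T(\tau^*).
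$$

Repeat $c$ forever. Draw each duration independently and uniformly from the points of its interval within distance $h/|c|$ of its nominal value. Assumption 2 holds for some $J$.

The mean $\bar\Phi$ of the transition matrix over one period leaves $\mathcal U(c)$ invariant. For small $h$, its spectral radius there still exceeds $e^{\lambda'T^*}$. Hence some $x_0\in\mathcal U(c)$ satisfies $|\bar\Phi^ix_0|\ge e^{\lambda'T^*i}$ for infinitely many $i$. The solution from $x_0$ has zero output, and its state after $i$ periods has mean $\bar\Phi^ix_0$.

The $i$-th period ends after the deterministic time $t_i^*=i(T^*-h)-1$, and at most $2hi+1$ later. By Assumption 1, solutions grow at most at some exponential rate $\omega\ge0$ independent of $h$. Thus, for infinitely many $i$,

$$
\mathbb E|x(t_i^{*+})|\ge M_6^{-1}e^{(\lambda'T^*-2\omega h)i}.
$$

For small $h$, this is not $O(e^{\lambda t_i^*})$. An estimator receives the same data from this solution as from the zero solution. By the triangle inequality, it misses the rate $\lambda$ for at least one of them. ∎

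## 6. Implementation of the test

The bound $P$ is far too large for direct use. A search that stops as soon as it finds a certificate avoids it. As in algorithms for the joint spectral radius, and in Jungers et al. (2018), we run two searches in parallel.

**Corollary 13.** Under Assumption 1, suppose that the system matrices are rational and that the intervals $I_a$ have positive length and rational endpoints. Then $e^{\lambda_H}$ can be computed to any prescribed accuracy. There is also an algorithm that decides the statements of Theorem 9(c) and terminates whenever $\lambda_H\ne0$.

**Proof.** The matrices of Appendix A are rational and computable. By (4), every $\mathcal V(w)$ and $\mathcal U(c)$ is obtained by exact rational linear algebra.

For rational $\lambda$, the number $\gamma_\lambda(w)$ is the maximum of an explicit Lipschitz function on a box. It can therefore be approximated with certified error. By (11), a search over word lengths and accuracies terminates exactly when $\lambda_H<\lambda$.

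By (5) and continuity of the spectral radius, a search over cycles, rational durations and accuracies terminates exactly when $\lambda_H>\lambda$.

For rational $\lambda_1<\lambda_2$, run the first search at $\lambda_2$ and the second at $\lambda_1$. At least one terminates. Doing this on a sufficiently fine finite grid locates $e^{\lambda_H}$ to the required accuracy. Running both searches at zero gives the second assertion. ∎

We make no claim about deciding the boundary case $\lambda_H=0$.

## 7. Examples

### 7.1. Detectability through Dirac impulses

Example 2 of Tanwani and Trenn (2019) alternates between two modes, with unit durations. Both modes contain $\dot x_3=0$ and $\dot x_4=x_3-x_4$, together with

$$
\text{mode 1: }\ \dot x_1=x_3,\ \dot x_2=0,\ y=0;\qquad
\text{mode 2: }\ 0=x_1,\ \dot x_1=x_2,\ y=x_2.
$$

We let the durations vary in arbitrary compact intervals of positive length in $(0,\infty)$.

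The only information is the impulse caused by the jump of $x_1$. Thus $\mathcal W_1=\mathbb R^4$ and $\mathcal W_2=\{x_1=0\}$. Recursion (4) gives $\mathcal U(c)=\{x_1=x_3=0\}$ for every cycle. On this plane, $\Phi(c,\tau)$ has the eigenvalues $0$ and $e^{-T(\tau)}$, so $\lambda_H=-1$. Under jitter, the observer (15) therefore achieves (16) for every $\lambda\in(-1,0)$.

### 7.2. The dwell time is needed for DAEs

Let $x=(p,q)\in\mathbb R^2\times\mathbb R^2$ and $y=0$. Alternate between

$$
\dot p=-p,\ \ 0=q-p\qquad\text{and}\qquad\dot q=-q,\ \ 0=p-Sq,\qquad S=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
$$

Every signal is nonsingular. Every cycle has spectral radius $e^{-T(\tau)}$, so formula (5) gives $-1$.

After $j$ rounds, $p(t_{2j}^-)=e^{-t_{2j}}S^jp(0^-)$. Choose $t_{2j}=\log(1+j)$ and $p(0^-)=(0,1)^\top$. Then $p(t_{2j}^-)\to(1,0)^\top$, although the switching times have no finite accumulation point. Hence Theorem 9 fails if arbitrarily short durations are allowed.

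## 8. Conclusion

For switched DAEs under nonsingular dwell-time switching, a single spectral quantity governs detectability, uniform interval-detectability and the existence of observers. It is determined by periodic mode sequences, on subspaces that do not depend on the actual switching times. Singular signals can violate its prediction, but any jitter of bounded density restores it, with robustness to noise in every prescribed moment. For switched ODEs the same approach gives a finite family of reduced systems and needs no dwell time.

## Appendix A. Matrices associated with a mode

A pair $(E,A)$ is regular if $\det(sE-A)\not\equiv0$. There are then invertible $S,T$ with

$$
SET=\operatorname{diag}(I,N),\qquad SAT=\operatorname{diag}(J,I),
$$

where $N$ is nilpotent. They can be obtained from the Wong sequences by linear algebra over the field of the entries (Berger et al., 2012). Set

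$$
\Pi=T\operatorname{diag}(I,0)T^{-1},\quad
A^{\rm diff}=T\operatorname{diag}(J,0)T^{-1},\quad
E^{\rm imp}=T\operatorname{diag}(0,N)T^{-1}.
$$

The solution of $E\dot x=Ax$ on $[0,\infty)$ with $x(0^-)=x_0$ equals $e^{A^{\rm diff}t}\Pi x_0$ for $t>0$. Its impulsive part at zero is

$$
-\sum_{j=0}^{n-2}(E^{\rm imp})^{j+1}x_0\,\delta_0^{(j)};
$$

see Tanwani and Trenn (2019, Appendix A). This gives (2) and

$$
\mathcal W=\bigcap_{j=0}^{n-1}\Big(\ker C(A^{\rm diff})^j\Pi\ \cap\ \ker C(E^{\rm imp})^{j+1}\Big).
$$

## Appendix B. Two auxiliary results

The first result combines Theorems A and B of Bochi (2003).

**Lemma 14.** For each $n$ there are $\Gamma_n\ge1$ and an integer $j_n\ge1$ such that every bounded set $\Sigma$ of $n\times n$ matrices satisfies

$$
\sup_{R\in\Sigma^n}\|R\|\le\Gamma_n\Big(\sup_{R\in\Sigma}\|R\|\Big)^{n-1}\max_{1\le j\le j_n}\ \sup_{R\in\Sigma^j}\rho(R)^{1/j}.
$$

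Here $\Sigma^j$ is the set of products of $j$ elements of $\Sigma$.

**Lemma 15.** Fix a mode sequence, an initial state, $\lambda\in\mathbb R$, and a compact interval for each duration. Suppose that the solution with $u=0$ satisfies

$$
\limsup_{k\to\infty}e^{-\lambda t_k}|x(t_k^-)|>0
$$

for some choice of durations. Then this also holds for a choice that is nonsingular relative to these intervals.

**Proof.** Write $x_k(\tau)=e^{-\lambda t_k}x(t_k^-)$. Choose $\beta>0$ such that

$$
X=\{\tau:\ \limsup_k|x_k(\tau)|>\beta\}
$$

is nonempty. Its closure $\bar X$ in the product topology is a compact metric space.

Let $G_j$ consist of those $\tau\in\bar X$ for which all segments among the first $j$ modes are nonsingular and $|x_k(\tau)|>\beta$ for some $k\ge j$. This set is relatively open. We show that it is dense.

Take $\tau\in X$ and keep its durations from index $j$ onward fixed. The upper limit of $|x_k|$ is then a subadditive, absolutely homogeneous function of $x_j\in\mathbb R^n$, with values in $[0,\infty]$. Such a function is a seminorm on a subspace and is infinite outside it. It is therefore lower semicontinuous.

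Consequently, all sufficiently small changes of the first $j$ durations leave $\tau$ in $X$. By the argument of Lemma 4, arbitrarily small changes make the finitely many required segments nonsingular. Thus $G_j$ is dense in $\bar X$.

Baire's theorem gives a point of $\bigcap_jG_j$. It is nonsingular and satisfies $\limsup_k|x_k|\ge\beta$. ∎
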